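\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Soft Policy Gradient Theorem with an Inexact Critic:\\ Sharp Error and Minimax Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The soft policy gradient theorem (SPGT) of Liu, Gu and Liu expresses the gradient of the entropy-regularized return through the exact soft value function. Algorithms have only a learned critic. We extend the theorem to an arbitrary critic and find the best constant in its error term. With generalized advantage estimation (GAE), a critic with root-mean-square error $\varepsilon$ changes the normalized gradient, in the natural-gradient norm, by at most
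$\varepsilon(1-\lambda)\sqrt{\gamma/(1-\gamma\lambda^2)}\le\varepsilon\sqrt{1-\lambda}$.
No mixing assumption is needed. We then show that the resulting estimator is minimax optimal among all estimators, model-based ones included. With $d$ parameters, $n$ transitions and temporal-difference noise $\sigma$, the optimal mean squared error in a long-horizon, high-dimensional regime is $(1+o(1))\,\varepsilon\sigma\sqrt{d/n}$. GAE attains it with $1-\lambda\sim(\sigma/\varepsilon)\sqrt{d/n}$. All $k$-step estimators, from one-step actor-critic to Monte Carlo, can be worse by the square root of the horizon.
\end{abstract}

\section{Introduction}

Actor-critic methods are the main tool of on-policy deep reinforcement learning, and many of them maximize a return that includes the entropy of the policy. Liu, Gu and Liu \cite{LGL} derive a family of such methods from the soft policy gradient theorem (SPGT). With the discount factor restored, it reads
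\begin{equation}\label{eq:spgt}
g:=(1-\gamma)\nabla J(\theta)=\int\mu(ds)\int\big[q_\pi(s,a)-\alpha\log\pi(a|s)\big]\nabla\pi(a|s)\,da .
\end{equation}
A related formula appears in \cite{SCA}. Later work gives rigorous versions for softmax policies \cite{Mei} and general spaces \cite{Ker}, and an unregularized version for undiscounted finite problems \cite{LR}.

Two difficulties separate \eqref{eq:spgt} from the algorithms. First, $q_\pi$ is unknown. The SPPO algorithm of \cite{LGL} replaces it by generalized advantage estimation (GAE) \cite{GAE}, computed from a learned critic with a parameter $\lambda<1$. The usual error bounds for this step are small only if $1-\lambda$ is small compared with $1-\gamma$ or with the inverse mixing time. On long-horizon problems that mix slowly, they give GAE almost no advantage over one-step bootstrapping. Second, an upper bound cannot tell us whether some other use of the same critic and data would be more accurate.

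In this paper we resolve both questions in the worst-case sense. Theorem~\ref{thm:main} is a version of \eqref{eq:spgt} for any critic and any bounded weighting of temporal-difference (TD) errors. It reduces to \eqref{eq:spgt} for the exact critic, and its error bound has the best possible constant for every $\gamma$ and every weighting. For GAE this constant is at most $\sqrt{1-\lambda}$, whatever the horizon and mixing time. Theorem~\ref{thm:weights} shows that the exponential weights of GAE are the unique best compromise between this error and the TD noise. Theorems~\ref{thm:upper} and~\ref{thm:minimax} give finite-sample upper and lower bounds, the latter for all estimators. The two bounds agree asymptotically, including the leading constant. To our knowledge, both the sharp constant and the minimax optimality are new.

\section{Background}

\subsection{MDP}

We consider a Markov decision process (MDP) with measurable state and action spaces, an initial distribution, and a discount factor $\gamma\in(0,1)$. The pair $(r_t,s_{t+1})$ is drawn from a kernel depending on $(s_t,a_t)$. Actions have a positive density $\pi_\theta(a|s)$, which is twice continuously differentiable in $\theta\in\R^d$. The score is $\psi_t=\nabla\log\pi_\theta(a_t|s_t)$, and $\cF_t$ is the history up to and including $s_t$.

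We assume throughout that $\E[\psi_t\mid s_t]=0$. We also assume that
\begin{equation}\label{eq:reg}
\E\big[r_t^2+(\log\pi_\theta(a_t|s_t))^2+|\psi_t|^4+\|\nabla\psi_t\|^2\big]
\end{equation}
is bounded by a polynomial in $t$, uniformly for $\theta$ near the parameter of interest. No recurrence or mixing is assumed.

All processes are set to zero at negative times. The discounted average of a process, and its behavior under a shift by $l\ge0$, are
\begin{equation}\label{eq:shift}
\av{X_t}=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E X_t,\qquad \av{X_{t-l}}=\gamma^l\av{X_t}.
\end{equation}
The state distribution is $\mu(B)=\av{1\{s_t\in B\}}$, and $\|\cdot\|_{p,\mu}$ is the norm of $L^p(\mu)$. For a random vector we write $\|X\|_p=(\E|X|^p)^{1/p}$. The Fisher matrix is $F=\av{\psi_t\psi_t^\top}$, and the natural-gradient norm is $\|x\|_{F^{-1}}=\sup\{u\cdot x:u^\top Fu\le1\}$.

\subsection{Policy Gradient with a Critic}

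The policy gradient theorem stays exact for a compatible critic that is fitted exactly \cite{Sutton}. Other critics introduce an error. Wen et al.\ \cite{Wen} express this error through the Bellman residual, and Ollivier \cite{Oll} bounds its one-step version by a Dirichlet norm.

Multi-step estimates reduce the error. They were studied as eligibility traces for the actor by Kimura and Kobayashi \cite{KK}, and as GAE by Schulman et al.\ \cite{GAE}. One line of analysis uses the contraction modulus of the $\lambda$-return,
\begin{equation}\label{eq:modulus}
\frac{\gamma(1-\lambda)}{1-\gamma\lambda},
\end{equation}
which tends to $1$ as $\gamma\to1$ for fixed $\lambda<1$. It underlies the bias-variance bounds of Kearns and Singh \cite{KS}, and the result of Daley et al.\ \cite{DWM} that averaged returns have lower variance than $k$-step returns of equal modulus. A second line obtains gradient errors of order $1-\lambda$ for related algorithms, with constants that depend on the mixing rate \cite{BB,KT}.

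Our bound uses the orthogonality of the scores at different times. This is close in spirit to the resolvent estimates of Kipnis and Varadhan \cite{KV}. Our lower bound uses three ideas from statistics: the hardest subfamily for a linear functional \cite{Don}, the optimality of linear estimators in high dimension \cite{Pin}, and the van Trees inequality \cite{GL}.

\subsection{Maximum Entropy Reinforcement Learning}

For a temperature $\alpha\ge0$, define the soft reward, the objective and the soft value by
\[
c_t=r_t-\alpha\log\pi(a_t|s_t),\qquad J(\theta)=\sum_{t\ge0}\gamma^t\E c_t,\qquad v(s)=\E\Big[\sum_{t\ge0}\gamma^tc_t\Bigm|s_0=s\Big].
\]
As in \cite{LGL}, $q_\pi(s,a)=\alpha H(\pi(\cdot|s))+\E[r_0+\gamma v(s_1)\mid s_0=s,a_0=a]$, where $H$ is the entropy. By \eqref{eq:reg}, $v\in L^2(\mu)$.

A \emph{critic} is any function $V\in L^2(\mu)$. Its error is $e=V-v$, and $e_t=e(s_t)$. The exact and the computed TD errors are
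\[
\xi_t=c_t+\gamma v(s_{t+1})-v(s_t),\qquad
\delta_t=c_t+\gamma V(s_{t+1})-V(s_t)=\xi_t+\gamma e_{t+1}-e_t .
\]
The soft Bellman equation states that $\E[\xi_t\mid\cF_t]=0$.

A \emph{weighting} is a bounded real sequence $w=(w_l)_{l\ge0}$ with $w_0=1$. It defines an advantage estimate and a mean actor update,
\[
\hat A_t=\sum_{l\ge0}\gamma^lw_l\,\delta_{t+l},\qquad G_w(V)=\av{\psi_t\hat A_t}.
\]
GAE has $w_l=\lambda^l$. The $k$-step estimate has $w_l=1\{l<k\}$, and $k=\infty$ is Monte Carlo with baseline $V$.

\section{The Soft Policy Gradient Theorem with an Inexact Critic}

We first justify \eqref{eq:spgt} under our assumptions, by the usual likelihood ratio argument. The first $t+1$ transitions have density $p=\prod_{u\le t}\pi(a_u|s_u)$ with respect to a measure that does not depend on $\theta$. With $S_t=\sum_{u\le t}\psi_u$,
\begin{align*}
\nabla(pc_t)&=p\,(c_tS_t-\alpha\psi_t),\\
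\nabla^2(pc_t)&=p\,\big[c_t(S_tS_t^\top+\nabla S_t)-\alpha(S_t\psi_t^\top+\psi_tS_t^\top+\nabla\psi_t)\big].
\end{align*}
By \eqref{eq:reg}, the $L^1$ norms of both expressions grow at most polynomially in $t$, locally uniformly in $\theta$. Taylor's formula with integral remainder and Fubini's theorem therefore give $\nabla J=\sum_t\gamma^t\E[c_tS_t]$. Reordering the sum and using the Markov property,
\begin{equation}\label{eq:exact}
g=\av{\psi_t\,(c_t+\gamma v(s_{t+1}))}=\av{\psi_t\xi_t}.
\end{equation}
Here we used that functions of $s_t$ are uncorrelated with $\psi_t$. For the same reason, \eqref{eq:exact} equals the right side of \eqref{eq:spgt}.

Now take any critic and any weighting, and put
\[
b_l=w_{l-1}-w_l,\qquad z_t=\sum_{l\ge0}w_l\psi_{t-l},\qquad y_t=\sum_{l\ge1}b_l\psi_{t-l}.
\]
Then $z_{t-1}-z_t=y_t-\psi_t$. By \eqref{eq:shift}, $\av{|\psi_{t-l}|^2}=\gamma^l\tr F$. Hence all the sums below converge absolutely, by the Cauchy--Schwarz inequality. Using \eqref{eq:shift} in the first two lines,
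\begin{align}
G_w(V)&=\av{\delta_tz_t}=\av{\xi_tz_t}+\av{(\gamma e_{t+1}-e_t)z_t}\nonumber\\
&=\av{\xi_t\psi_t}+\av{e_t(z_{t-1}-z_t)}\nonumber\\
&=g+\av{e_ty_t}.\label{eq:identity}
\end{align}
The second line also uses that $z_t-\psi_t$ is $\cF_t$-measurable. The third uses \eqref{eq:exact} and $\av{e_t\psi_t}=0$.

Bounding $\av{e_ty_t}$ one lag at a time gives $\|e\|_\infty\sum_l\gamma^l|b_l|$ in the natural-gradient norm. For GAE this sum is the modulus \eqref{eq:modulus}. However, the scores are martingale differences, so the different lags are orthogonal:
\begin{equation}\label{eq:orth}
\av{y_t}=0,\qquad
\av{y_ty_t^\top}=\sum_{l\ge1}b_l^2\av{\psi_{t-l}\psi_{t-l}^\top}=K_w^2F,
\qquad K_w^2:=\sum_{l\ge1}\gamma^lb_l^2 .
\end{equation}
We may therefore center $e$ and apply Cauchy--Schwarz once. For every $u\in\R^d$,
\[
|u\cdot\av{e_ty_t}|\le K_w\sqrt{\Var_\mu(e)}\,\sqrt{u^\top Fu}.
\]

To see that $K_w$ cannot be lowered, take the actions $\pm1$, the policy $\pi_\theta(a|s)\propto\exp(\theta a)$ at $\theta=0$, and zero rewards. Let the state consist of the last $k$ actions. Then $\psi_t=a_t$, $F=1$, and $v$ is constant. Choose the critic with $e_t=\sum_{l=1}^kb_la_{t-l}$. Both $\av{e_ty_t}$ and $\Var_\mu(e)$ equal $\sum_{l\le k}\gamma^lb_l^2$. So if $K_w>0$, the ratio of the gradient error to $\sqrt{\Var_\mu(e)}$ tends to $K_w$ as $k\to\infty$.

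We have proved the following theorem.

\begin{theorem}[SPGT with an arbitrary critic]\label{thm:main}
For every critic $V$ and every weighting $w$,
\[
(1-\gamma)\nabla J(\theta)=G_w(V)-\av{(V-v)(s_t)\,y_t},
\]
and
\[
\big\|(1-\gamma)\nabla J(\theta)-G_w(V)\big\|_{F^{-1}}\le K_w\sqrt{\Var_\mu(V-v)} .
\]
For every $\gamma$, $\alpha$ and $w$, the constant $K_w$ is the smallest possible, even among finite MDPs with two actions. For GAE,
\[
K_w^2=\frac{\gamma(1-\lambda)^2}{1-\gamma\lambda^2}\le\frac{1-\lambda}{1+\lambda}.
\]
\end{theorem}

The original theorem is the case $V=v$, $w=(1,0,0,\dots)$. The critic enters the bound only through its on-policy mean squared error. At the common setting $\gamma=0.99$, $\lambda=0.95$, the modulus \eqref{eq:modulus} is about $0.83$ and multiplies the largest error of the critic. The constant $K_w$ is about $0.15$ and multiplies its standard deviation.

The statement in \cite{LGL} uses undiscounted visit frequencies, and the same argument covers that convention. Suppose episodes have finite mean length $\bar T$, and that $c_t,\psi_t,v,V$ vanish after termination. Redefine $\av{X_t}=\bar T^{-1}\sum_t\E X_t$, and assume these four quantities have finite second moments under this average. Replace $w_l$ by $\gamma^lw_l$ in $z_t$, and $b_l$ by $\gamma^lb_l$ in $y_t$. For GAE with $\lambda<1$ and $\gamma\le1$, the computations \eqref{eq:identity} and \eqref{eq:orth} then bound the distance from $G_w(V)$ to the right side of \eqref{eq:spgt}, with constant $\gamma(1-\lambda)/\sqrt{1-\gamma^2\lambda^2}$. For $\gamma<1$ that right side need not be a gradient \cite{NT}, so we keep the convention \eqref{eq:shift} from now on.

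\subsection{GAE = Optimal Weights}

Weights that decay slowly make $K_w$ small, but they accumulate more TD noise. For a critic error $\varepsilon>0$ and a noise level $\nu>0$, consider the total cost
\[
\Phi(w)=\varepsilon^2K_w^2+\nu W,\qquad W=\sum_{l\ge0}\gamma^lw_l^2 .
\]
The next subsection identifies $\nu$ in terms of the sample size. Let $\rho$ be the unique positive root of
\begin{equation}\label{eq:rho}
\rho^2+\big((1-\gamma)\varepsilon^2-\nu\big)\rho=\nu\varepsilon^2,
\qquad\text{and set}\qquad \lambda=\frac{\varepsilon^2}{\varepsilon^2+\rho}.
\end{equation}
From here on $\lambda$ denotes this value. The definitions are equivalent to
\begin{equation}\label{eq:rel}
(1-\lambda)\varepsilon^2=\lambda\rho,\qquad \nu=(1-\gamma\lambda)\rho .
\end{equation}
Completing the square gives
\[
\varepsilon^2(w_{l-1}-w_l)^2+\rho w_l^2=\lambda\rho\,w_{l-1}^2+(\varepsilon^2+\rho)(w_l-\lambda w_{l-1})^2 .
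\]
Multiply by $\gamma^l$ and sum over $l\ge1$. The left side becomes $\varepsilon^2K_w^2+\rho(W-1)$, and the first term on the right becomes $\gamma\lambda\rho W$. By \eqref{eq:rel},
\[
\Phi(w)=\rho+(\varepsilon^2+\rho)\sum_{l\ge1}\gamma^l(w_l-\lambda w_{l-1})^2 .
\]
This proves the next statement.

\begin{theorem}\label{thm:weights}
The unique minimizer of $\Phi$ over all weightings is the GAE weighting $w_l=\lambda^l$, with $\lambda$ given by \eqref{eq:rho}. The minimum value is $\rho$.
\end{theorem}

\subsection{The Soft Policy Gradient Algorithm}

We observe $m$ independent on-policy rollouts. Each consists of the transitions at times $t<T$, where $T$ is independent of the trajectory and $\Pr(T>t)=\gamma^t$. Write $L=1/(1-\gamma)$ for the horizon and $n=mL$ for the expected number of transitions. The critic is fixed before the rollouts are drawn. The estimator
\[
\hat g_w=\frac1n\sum_{\text{rollouts}}\ \sum_{t<T}\delta_tz_t
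\]
has mean $G_w(V)$. For $w_l=\lambda^l$ we write $\hat g_\lambda$. Algorithm~\ref{alg} computes it. The trace decays by $\lambda$ instead of $\gamma\lambda$, because the random length supplies the discount.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{policy $\pi_\theta$, critic $V$, temperature $\alpha$, discount $\gamma$, batch size $m$, bounds $\sigma,\varepsilon$}
$n\leftarrow m/(1-\gamma)$, \ $\nu\leftarrow d\sigma^2/n$, \ $\hat g\leftarrow0$\;
Compute $\lambda$ from \eqref{eq:rho}\;
\For{each of the $m$ rollouts}{
  Draw $T$ and $s_0$, and set $z\leftarrow0$\;
  \For{$t=0,\dots,T-1$}{
    Draw $a_t\sim\pi_\theta(\cdot|s_t)$ and observe $r_t,s_{t+1}$\;
    $z\leftarrow\lambda z+\nabla\log\pi_\theta(a_t|s_t)$\;
    $\hat g\leftarrow\hat g+\big(r_t-\alpha\log\pi_\theta(a_t|s_t)+\gamma V(s_{t+1})-V(s_t)\big)z/n$\;
  }
}
\Return $\hat g$\;
\caption{Soft policy gradient with an inexact critic}\label{alg}
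\end{algorithm}

Fix $d$, $\gamma$, $\alpha$ and $\sigma,\varepsilon>0$. Let $\cM$ be the class of triples (MDP, policy, critic) for which, almost surely,
\begin{align}
\E[\psi_t\psi_t^\top\mid s_t]&\preceq I_d, & \E[\xi_t^2\mid s_t]&\le\sigma^2, & \|e\|_{2,\mu}&\le\varepsilon,\label{eq:second}\\
\E[|\psi_t|^4\mid s_t]&\le16d^2, & \E[\xi_t^4\mid s_t]&\le16\sigma^4, & \|e\|_{4,\mu}&\le2\varepsilon.\label{eq:fourth}
\end{align}
The fourth moments are needed only for remainder terms. Set $\nu=d\sigma^2/n$ in \eqref{eq:rho}. Below, $C$ denotes an absolute constant that may change from line to line.

We now bound the error of $\hat g_\lambda$ on $\cM$. For GAE, $z_t=\psi_t+\lambda z_{t-1}$ and $y_t=(1-\lambda)z_{t-1}$. Put $\chi_t=1\{t<T\}$ and $\bar g_t=\E[\xi_t\psi_t\mid s_t]$. Summation by parts splits the contribution $X=\sum_t\chi_t\delta_tz_t$ of one rollout as $X=X_0+\dots+X_5$, where
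\begin{align*}
X_0&=\sum_t\chi_t\,\xi_t\lambda z_{t-1}, & X_1&=\sum_t\chi_t(\xi_t\psi_t-\bar g_t), & X_2&=-\sum_t\chi_te_t\psi_t,\\
X_3&=\sum_t\chi_t\bar g_t, & X_4&=\sum_t(\gamma\chi_t-\chi_{t+1})e_{t+1}z_t, & X_5&=\sum_t\chi_te_ty_t .
\end{align*}

\medskip\noindent
1. The terms $X_0,\dots,X_3$. Given $T$, the first three are sums of martingale differences. By \eqref{eq:shift}, \eqref{eq:second} and \eqref{eq:fourth},
\[
\E|X_0|^2\le d\sigma^2L\sum_{l\ge1}\gamma^l\lambda^{2l}\le d\sigma^2LW,\qquad
\E|X_1|^2\le16d\sigma^2L,\qquad \E|X_2|^2\le d\varepsilon^2L .
\]
For every unit vector $u$, \eqref{eq:second} gives $|u\cdot\bar g_t|\le\sigma$. Hence $\E|X_3|^2\le\sigma^2\E T^2\le2\sigma^2L^2$.

\medskip\noindent
2. The term $X_4$. Martingale differences $D_j$ in a Hilbert space satisfy $\|\sum_jD_j\|_4^2\le9\sum_j\|D_j\|_4^2$. This follows from Burkholder's square function inequality \cite{Bur} and Minkowski's inequality. Thus
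\begin{equation}\label{eq:z4}
\|z_{t-1}\|_4^2\le Cd\min\{t,(1-\lambda)^{-1}\},\qquad \|y_t\|_4^2\le Cd(1-\lambda).
\end{equation}
Let $h_t=\|e_t\|_4$, so that $\sum_t\gamma^th_t^4\le16\varepsilon^4L$. The variables $\gamma\chi_t-\chi_{t+1}$ are independent of the trajectory and mutually orthogonal, with second moments $(1-\gamma)\gamma^{t+1}$. Since $\sum_t\gamma^tt^2\le2L^3$, Cauchy--Schwarz gives
\[
\E|X_4|^2=(1-\gamma)\sum_{t\ge1}\gamma^t\,\E\big[e_t^2|z_{t-1}|^2\big]
\le\frac{Cd}{L}\sum_t\gamma^t\,t\,h_t^2\le Cd\varepsilon^2L .
\]

\medskip\noindent
3. The term $X_5$. For $j\ge t$, write $y_j=\lambda^{j-t}y_t+N$ with $N=(1-\lambda)\sum_{t\le i<j}\lambda^{j-1-i}\psi_i$. The vector $y_t$ is $\cF_t$-measurable, so \eqref{eq:second} gives
\[
\E(y_t\cdot N)^2\le(1-\lambda)\,\E|y_t|^2\le d(1-\lambda)^2 .
\]
Together with \eqref{eq:z4}, this shows $\|y_t\cdot y_j\|_2\le(1-\lambda)(\sqrt d+Cd\lambda^{j-t})$. Put $f_t=\gamma^{t/2}h_t$. Since $\E\chi_t\chi_j\le\gamma^{(t+j)/2}$,
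\[
\E|X_5|^2\le\sum_{t,j}f_tf_j\|y_t\cdot y_j\|_2
\le(1-\lambda)\sqrt d\,\Big(\sum_tf_t\Big)^2+Cd\sum_tf_t^2 .
\]
H\"older's inequality gives $\sum_tf_t^2\le4\varepsilon^2L$ and
\[
\sum_tf_t\le\Big(\sum_t\gamma^{t/3}\Big)^{3/4}(16\varepsilon^4L)^{1/4}\le C\varepsilon L .
\]
By \eqref{eq:rel}, $(1-\lambda)\varepsilon^2\le\rho$. Therefore $\E|X_5|^2\le C(\rho\sqrt d\,L^2+d\varepsilon^2L)$.

\medskip
The rollouts are independent. Since $F\preceq I_d$, Theorem~\ref{thm:main} bounds the Euclidean norm of the bias by $\varepsilon K_w$. Hence
\[
\E|\hat g_\lambda-g|^2\le\varepsilon^2K_w^2+\frac1{mL^2}\Big(\sum_{i=0}^5\|X_i\|_2\Big)^2 .
\]
By Theorem~\ref{thm:weights}, $\varepsilon^2K_w^2+\|X_0\|_2^2/(mL^2)\le\Phi(w)=\rho$. The triangle inequality in $\R^2$ now yields the following bound.

\begin{theorem}\label{thm:upper}
For every instance in $\cM$ and every $m\ge1$, Algorithm~\ref{alg} satisfies
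\[
\big(\E|\hat g_\lambda-g|^2\big)^{1/2}\le\sqrt\rho+C\bigg(\frac{\rho\sqrt d}{m}+\frac{d(\sigma^2+\varepsilon^2)}{n}+\frac{\sigma^2}{m}\bigg)^{1/2}.
\]
\end{theorem}

\section{Hard Instances}

We now compare Algorithm~\ref{alg} with all other methods. An \emph{estimator} is any measurable function of the $m$ rollouts. It may also depend on the policy, the critic and the parameters of the class. Define
\[
\cR^*=\inf_{\hat g}\sup_{\cM}\E|\hat g-g|^2,\qquad \cR_{\rm GAE}=\sup_{\cM}\E|\hat g_\lambda-g|^2 .
\]
Every instance constructed below uses the Gaussian policy $\mathcal N(\theta,I_d)$ at $\theta=0$, with density $\pi_0$. Thus $\psi_t=a_t$, and the score conditions in \eqref{eq:second} and \eqref{eq:fourth} hold. Every reward contains the fixed quadratic action term $\alpha\log\pi_0(a_t)$, which cancels in $c_t$ at $\theta=0$. Condition \eqref{eq:reg} follows in each case from the moments of the Gaussian distribution.

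\subsection{A Linear System}

Assume that $\gamma\ge1/2$ and that
\[
R^2:=\varepsilon^2\,\frac{1-\gamma\lambda^2}{\gamma\lambda^2}<\sigma^2,
\]
and put $\sigma_0^2=\sigma^2-R^2$. For $\beta\in\R^d$ with $|\beta|\le R$, consider the MDP on $\R^d$ given by
\begin{equation}\label{eq:linear}
s_0=0,\qquad s_{t+1}=\lambda(s_t+a_t),\qquad
r_t=(1-\gamma\lambda)\,\beta\cdot(s_t+a_t)+\sigma_0\zeta_t+\alpha\log\pi_0(a_t).
\end{equation}
The $\zeta_t$ are independent standard normal variables, and the critic is $V=0$. Direct computation gives
\[
v(s)=\beta\cdot s,\qquad \xi_t=\beta\cdot a_t+\sigma_0\zeta_t,\qquad g=\beta .
\]

These instances belong to $\cM$. Given $s_t$, the variable $\xi_t$ is centered Gaussian with variance at most $\sigma^2$. The variable $e_t$ is centered Gaussian with variance $|\beta|^2\sum_{l=1}^t\lambda^{2l}$. Hence $\|e\|_{2,\mu}^2=|\beta|^2\gamma\lambda^2/(1-\gamma\lambda^2)\le\varepsilon^2$, and
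\[
\|e\|_{4,\mu}^4=3|\beta|^4\sum_{l,j\ge1}\lambda^{2l+2j}\gamma^{\max(l,j)}
\le\frac{6|\beta|^4\gamma\lambda^4}{(1-\gamma\lambda^4)(1-\gamma\lambda^2)}
\le\frac6\gamma\,\varepsilon^4\le12\varepsilon^4 .
\]

We use the van Trees inequality \cite{GL} in the following form. Let the data have a smooth, regular likelihood with Fisher information $\mathcal I(\beta)$, and let $\varpi$ be a compactly supported $C^1$ prior density on $\R^d$. Then every estimator satisfies
\begin{equation}\label{eq:vt}
\int\E_\beta|\hat\beta-\beta|^2\,\varpi(\beta)\,d\beta\ \ge\
\frac{d^2}{\int\tr\mathcal I(\beta)\,\varpi(\beta)\,d\beta+\int|\nabla\varpi|^2/\varpi}.
\end{equation}
In \eqref{eq:linear}, the law of the lengths, states and actions does not depend on $\beta$. Given these, the rewards form a Gaussian linear regression, so \eqref{eq:vt} applies. Using $\av{|s_t+a_t|^2}=d/(1-\gamma\lambda^2)$ and \eqref{eq:rel},
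\begin{equation}\label{eq:data}
\frac{\tr\mathcal I(\beta)}{d^2}=\frac{n(1-\gamma\lambda)^2}{d\sigma_0^2(1-\gamma\lambda^2)}
=\frac{\sigma^2}{\sigma_0^2}\cdot\frac{1-\gamma\lambda}{\rho(1-\gamma\lambda^2)} .
\end{equation}

Choose $\varpi(\beta)\propto(1-|\beta|^2/R^2)_+^{\kappa}$ with $\kappa=1+\sqrt d$. Under this prior, $U=|\beta|^2/R^2$ has the $\mathrm{Beta}(d/2,\kappa+1)$ distribution. Therefore
\[
\int\frac{|\nabla\varpi|^2}{\varpi}=\frac{4\kappa^2}{R^2}\,\E\frac{U}{(1-U)^2}
=\frac{d(d+2\kappa)}{R^2}\cdot\frac{\kappa}{\kappa-1}\le\frac{d^2}{R^2}\Big(1+\frac9{\sqrt d}\Big).
\]
Substituting $R^2$ and using \eqref{eq:rel},
\begin{equation}\label{eq:prior}
\frac1{d^2}\int\frac{|\nabla\varpi|^2}{\varpi}\le\Big(1+\frac9{\sqrt d}\Big)\cdot\frac{\gamma\lambda(1-\lambda)}{\rho(1-\gamma\lambda^2)} .
\end{equation}
The last fractions in \eqref{eq:data} and \eqref{eq:prior} add up to exactly $1/\rho$. So \eqref{eq:vt} gives
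\begin{equation}\label{eq:lower1}
\cR^*\ge\rho\,\min\Big\{1-\frac{R^2}{\sigma^2},\ \frac1{1+9/\sqrt d}\Big\}.
\end{equation}
This bound holds even for estimators that are told the state dynamics.

A second family accounts for the term $\sigma^2/m$ in Theorem~\ref{thm:upper}. Let the state be a sign that never changes, with unknown initial mean $\tau\in[-1/2,1/2]$. Let $r_t=\sigma s_t(a_t)_1+\alpha\log\pi_0(a_t)$ and $V=v=0$. These instances belong to $\cM$, and $g=(\sigma\tau,0,\dots,0)$. The Fisher information for $\tau$ is $m/(1-\tau^2)\le4m/3$. The prior above, in dimension one and with radius $1/2$, has information $40$. By \eqref{eq:vt},
\begin{equation}\label{eq:lower2}
\cR^*\ge\frac{\sigma^2}{4m/3+40}\ge\frac{\sigma^2}{42m}.
\end{equation}

It remains to compare the remainder in Theorem~\ref{thm:upper} with $\rho$. By \eqref{eq:rel},
\[
(1-\lambda)^2\le(1-\lambda)(1-\gamma\lambda)=\lambda\nu/\varepsilon^2 .
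\]
Hence $1-\gamma\lambda\le1-\gamma+\sqrt\nu/\varepsilon$, and
\begin{equation}\label{eq:ratios}
\frac{d\sigma^2}{n\rho}=1-\gamma\lambda,\qquad
\frac{d\varepsilon^2}{n\rho}\le\frac{R^2}{\sigma^2},\qquad
\frac{\sigma^2}{m\rho}=\frac{L(1-\gamma\lambda)}{d}\le\frac1d+\frac\sigma\varepsilon\sqrt{\frac{L}{md}} .
\end{equation}
For fixed $\sigma$ and $\varepsilon$, the limits $\gamma\to1$ and $\nu\to0$ force $\lambda\to1$ and $R\to0$. If also $1-\gamma=o(\sqrt\nu)$, then \eqref{eq:rho} gives $\rho\sim\varepsilon\sqrt\nu$ and $1-\lambda\sim\sqrt\nu/\varepsilon$. Combining Theorem~\ref{thm:upper} with \eqref{eq:lower1}--\eqref{eq:ratios} proves the following theorem.

\begin{theorem}[Minimax optimality]\label{thm:minimax}
Let $\rho$ and $\lambda$ be given by \eqref{eq:rho} with $\nu=d\sigma^2/n$.
\begin{enumerate}
\item[(a)] If $\gamma\ge1/2$, $R^2\le\sigma^2/2$ and $m\ge\sqrt d$, then
\[
\frac1C\Big(\rho+\frac{\sigma^2}m\Big)\le\cR^*\le\cR_{\rm GAE}\le C\Big(\rho+\frac{\sigma^2}m\Big).
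\]
\item[(b)] Fix $\sigma$ and $\varepsilon$. If $L$, $d$, $n/d$, $m/\sqrt d$ and $md/L$ all tend to infinity, then
\[
\cR^*=(1+o(1))\,\rho\qquad\text{and}\qquad\cR_{\rm GAE}=(1+o(1))\,\rho .
\]
\item[(c)] If, in addition to the conditions of (b), $n=o(dL^2)$, then
\[
\cR^*\sim\cR_{\rm GAE}\sim\varepsilon\sigma\sqrt{\frac dn},\qquad 1-\lambda\sim\frac\sigma\varepsilon\sqrt{\frac dn}.
\]
\end{enumerate}
\end{theorem}

When $\gamma\lambda$ is near $1$, the condition on $R$ in (a) asks that $\varepsilon^2$ be at most about half of $\sigma^2/(1-\gamma\lambda^2)$. The latter is the TD variance accumulated by a single $\lambda$-return.

\subsection{Fixed-Length Returns}

The $k$-step estimators cannot match this rate. Their constant is $K_w^2=\gamma^k$, which stays near $1$ until $k$ is comparable to the horizon. We distinguish two cases.

Suppose $\gamma^k\ge1/2$. Let the state store the last $k$ actions, and let $r_t=\alpha\log\pi_0(a_t)$, so that $v=0$ and $g=0$. Take $V(s_t)=\varepsilon\gamma^{-k/2}(a_{t-k})_1$. Then $\|e\|_{2,\mu}=\varepsilon$ and $\|e\|_{4,\mu}^4=3\gamma^{-k}\varepsilon^4\le6\varepsilon^4$, so the instance is in $\cM$. By \eqref{eq:identity}, the squared bias is $\gamma^k\varepsilon^2\ge\varepsilon^2/2$.

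Suppose $\gamma^k<1/2$. Take a single state, $V=v=0$, and $r_t=\sigma\zeta_t+\alpha\log\pi_0(a_t)$. The terms $\delta_tz_t=\sigma\zeta_tz_t$ are centered and orthogonal. The mean squared error is therefore $\nu\sum_{l<k}\gamma^l\ge\nu L/2$.

Since $\nu L=d\sigma^2/m$, the two cases give the following bound.

\begin{proposition}
For every $k\in\{1,2,\dots,\infty\}$, the $k$-step estimator has worst-case mean squared error at least $\frac12\min\{\varepsilon^2,d\sigma^2/m\}$ on $\cM$.
\end{proposition}

For example, let $m=d=L\to\infty$ with $\sigma$ and $\varepsilon$ fixed. No choice of $k$ makes the worst-case error tend to zero. Theorem~\ref{thm:minimax}(c) applies to this sequence, and GAE has worst-case mean squared error $(1+o(1))\,\varepsilon\sigma/\sqrt L$.

\subsection{Temperature and TD Noise}

The temperature affects our bounds only through $\sigma$ and $\varepsilon$. By the law of total variance,
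\[
\E[\xi_t^2\mid s_t=s]=\Var_{a\sim\pi}\big(q_\pi(s,a)-\alpha\log\pi(a|s)\big)
+\E_{a\sim\pi}\Var\big(r_t+\gamma v(s_{t+1})\mid s,a\big).
\]
For $\alpha>0$, the first term vanishes at the soft-optimal policy, where $\pi\propto\exp(q_\pi/\alpha)$.

The two SPPO losses of \cite{LGL} put $\alpha H(\pi(\cdot|s_t))$ in the TD error, where we use $-\alpha\log\pi(a_t|s_t)$, and they add the entropy gradient of the current step separately. The two TD errors differ by a martingale difference. So with the same weighting and state distribution, the mean updates at the sampling policy agree, and Theorem~\ref{thm:main} covers both losses. The noise does differ. At the soft-optimal policy, using $H$ adds $\alpha^2\Var_{a\sim\pi}(\log\pi(a|s))$ to the variance of the exact TD error.

\section{Conclusion}

We extended the soft policy gradient theorem from the exact value function to an arbitrary critic and determined the best constant in the error. For GAE the constant is at most $\sqrt{1-\lambda}$, with no condition on mixing or on the horizon. With an explicit choice of $\lambda$, the resulting estimator is minimax optimal up to constants under the conditions of Theorem~\ref{thm:minimax}(a), and including the constant in the limit of Theorem~\ref{thm:minimax}(b). These are worst-case statements about one gradient estimate, with a critic that is independent of the current batch. They do not cover repeated clipped updates on one batch, or the choice of $\lambda$ when $\varepsilon/\sigma$ is unknown.

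\begin{thebibliography}{99}

\bibitem{BB} J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. \emph{Journal of Artificial Intelligence Research} 15, 2001.

\bibitem{Bur} D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 1988.

\bibitem{DWM} B. Daley, M. White and M. C. Machado. Averaging $n$-step returns reduces variance in reinforcement learning. \emph{ICML}, 2024.

\bibitem{Don} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 1994.

\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

\bibitem{KS} M. Kearns and S. Singh. Bias-variance error bounds for temporal difference updates. \emph{COLT}, 2000.

\bibitem{Ker} B. Kerimkulov, J.-M. Leahy, D. \v{S}i\v{s}ka, L. Szpruch and Y. Zhang. A Fisher--Rao gradient flow for entropy-regularised Markov decision processes in Polish spaces. arXiv:2310.02951, 2023.

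\bibitem{KK} H. Kimura and S. Kobayashi. An analysis of actor/critic algorithms using eligibility traces: reinforcement learning with imperfect value functions. \emph{ICML}, 1998.

\bibitem{KV} C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Communications in Mathematical Physics} 104, 1986.

\bibitem{KT} V. R. Konda and J. N. Tsitsiklis. On actor-critic algorithms. \emph{SIAM Journal on Control and Optimization} 42, 2003.

\bibitem{LR} J. Lee and E. K. Ryu. Why policy gradient algorithms work for undiscounted total-reward MDPs. arXiv:2510.18340, 2025.

\bibitem{LGL} J. Liu, X. Gu and S. Liu. Policy optimization reinforcement learning with entropy regularization. arXiv:1912.01557, 2019.

\bibitem{Mei} J. Mei, C. Xiao, C. Szepesv\'ari and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.

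\bibitem{NT} C. Nota and P. S. Thomas. Is the policy gradient a gradient? arXiv:1906.07073, 2019.

\bibitem{Oll} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

\bibitem{Pin} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission} 16, 1980.

\bibitem{SCA} J. Schulman, X. Chen and P. Abbeel. Equivalence between policy gradients and soft Q-learning. arXiv:1704.06440, 2017.

\bibitem{GAE} J. Schulman, P. Moritz, S. Levine, M. Jordan and P. Abbeel. High-dimensional continuous control using generalized advantage estimation. \emph{ICLR}, 2016.

\bibitem{Sutton} R. S. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NIPS}, 1999.

\bibitem{Wen} J. Wen, S. Kumar, R. Gummadi and D. Schuurmans. Characterizing the gap between actor-critic and policy gradient. \emph{ICML}, 2021.

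\end{thebibliography}

\end{document}
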